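# A Maximum Principle for Sleeping Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributional loss of a sleeping experts instance is a non-convex relaxation of its rank loss. We ask whether this relaxation creates local minima of its own. It never does: unless it is constant, it has no local minimum of full support. For almost all losses and starting points, gradient descent on the log-weights converges to a ranking. We then determine how special this is. The distributional loss is the rank loss smoothed by Gumbel noise, and any other noise gives another relaxation. Among all noise densities of bounded variation, strict local minima are absent from every instance exactly when the noise is Gaussian, log-gamma (which includes Gumbel) or exponential, up to an affine map. The same three families are the only ones for which gradient descent generically reaches a ranking. Every other noise, including uniform, Laplace, logistic and Cauchy, has a stable local minimum on some instance whose loss over $T$ rounds exceeds the optimum by at least $T/9$.

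**Keywords:** sleeping experts, non-convex optimization, random rankings, maximum principle

## 1 Introduction

An *instance* of sleeping experts consists of $N\ge2$ experts and $T$ rounds. Round $t$ has a nonempty awake set $E_t\subset[N]$ and losses $l_t\in[0,1]^{E_t}$. There are two standard ways to evaluate a fixed strategy.

**Definition 1** *The **rank loss** of a ranking $\sigma$ and the **distributional loss** of a weight vector $u$ are*

$$L_T(\sigma)=\sum_{t=1}^T l_{t,\sigma(E_t)},\qquad L_T(u)=\sum_{t=1}^T\frac{1}{u(E_t)}\sum_{i\in E_t}u_il_{t,i},$$

*where $\sigma(E)$ is the highest-ranked member of $E$, and each $u(E_t)=\sum_{i\in E_t}u_i$ must be positive.*

Bergam and Özcan prove that minimizing the rank loss is NP-hard. They also give one instance where $L_T(u)$ is non-convex and another where its infimum is not attained, and they regard the non-convexity as an obstacle to any guarantee for gradient methods. This leaves a basic question about the shape of $L_T(u)$. Can a mixture be a strict local minimum, so that local search stops before it has decided on a ranking?

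The question makes sense for a whole family of relaxations.

**Definition 2** *Let $\xi_1,\dots,\xi_N$ be independent with density $f$. Given scores $\theta\in\mathbb R^N$, let $\sigma_\theta$ rank the experts by decreasing $\theta_i+\xi_i$. The **perturbed loss** is $L(\theta)=\mathbb E\,L_T(\sigma_\theta)$. A **trap** is a point $\theta^*$ such that $L(\theta)>L(\theta^*)$ for all nearby $\theta$ with $\theta-\theta^*\notin\mathbb R\mathbf 1$.*

**Definition 3** *A density is **exceptional** if it is the density of $c\xi+c'$, where $c\ne0$ and $\xi$ is standard Gaussian, standard exponential, or the negative logarithm of a Gamma$(\alpha)$ variable with $\alpha>0$ (log-gamma).*

The case $\alpha=1$ is Gumbel noise, for which $L(\theta)=L_T(u)$ with $u_i=e^{\theta_i}$ (Yellott, 1977). Our results are the following.

- With exceptional noise, no instance has a trap (Theorem 1). For the distributional loss we describe all local minima, including those on the boundary of the simplex, and say exactly when the infimum is attained (Corollary 1).

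- Every other density of bounded variation has a trap on some instance. The trap is at least $T/9$ worse than the best ranking, and it still holds gradient descent after a small change of the losses (Theorem 2).

- With exceptional noise and arbitrary awake sets, gradient descent converges to a ranking for almost all losses and starting points (Theorem 3). For the distributional loss, we identify the possible limits when every pair of experts is an awake set (Claim 2). We also show that "almost all losses" cannot be replaced by "all losses" (Claim 3).

## 2 Background

In this section, we fix notation, compute the derivatives of the perturbed loss, and describe earlier work.

### 2.1 Definitions

**Noise** Throughout, $f$ is a right-continuous density of bounded variation, $F$ is its distribution function, and $df$ is its derivative as a finite signed measure. This covers every bounded unimodal density. We write $f_i(x)=f(x-\theta_i)$ and $F_i(x)=F(x-\theta_i)$. The *winner* of a set $E$ is $\sigma_\theta(E)$.

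**Lemma 1** *Let $g_1,\dots,g_r$ have bounded variation, with at least one of them integrable. Then $I(v)=\int\prod_kg_k(x-v_k)\,dx$ is Lipschitz. On the set of $v$ where no two of the translates share a discontinuity, $I$ is differentiable, with continuous partial derivatives*

$$\partial_kI(v)=-\int\prod_{m\ne k}g_m(x+v_k-v_m)\,dg_k(x).$$

**Proof** For bounded $G$, Fubini's theorem gives

$$\int\big(g(x-s)-g(x)\big)G(x)\,dx=-s\int\!\!\int_0^1G(x+\lambda s)\,d\lambda\,dg(x).$$

Change one coordinate of $v$ at a time and apply this identity to each change. The Lipschitz bound follows. If no discontinuity is shared, the other factors are continuous $|dg_k|$-almost everywhere, and dominated convergence gives the remaining statements. ■

**Gradients** Expert $i$ wins $E$ with probability $\int f_i\prod_{k\in E\setminus\{i\}}F_k\,dx$. For $j\in E\setminus\{i\}$, the derivative of this probability in $\theta_j$ is $-q^E_{ij}$, where

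$$q^E_{ij}(\theta)=\int f_if_j\prod_{k\in E\setminus\{i,j\}}F_k\,dx.$$

Set $q^E_{ij}=0$ unless $i,j\in E$, and extend $l_t$ by zero. Since the winning probabilities sum to one,

$$\nabla L(\theta)=\sum_tQ^{E_t}(\theta)\,l_t,\qquad Q^E=\sum_{i<j}q^E_{ij}\,(e_i-e_j)(e_i-e_j)^\top.\tag{1}$$

By Lemma 1, $\nabla L$ is $\beta$-Lipschitz for some $\beta>0$ depending only on $f$, $N$ and $T$.

**Gradient Descent** With step size $\eta>0$, gradient descent is the iteration $\theta^{k+1}=\theta^k-\eta\nabla L(\theta^k)$. If $\eta<1/\beta$, each step lowers the bounded function $L$ by at least $\frac\eta2|\nabla L(\theta^k)|^2$, so $\nabla L(\theta^k)\to0$. We say that the iteration *converges to the ranking $\sigma$* if, for every $t$, the probability that $\sigma(E_t)$ wins $E_t$ tends to one.

### 2.2 Results for Sleeping Experts

The distributional benchmark comes from (Freund et al., 1997) and the rank benchmark from (Kleinberg et al., 2010). Bergam and Özcan show that weights proportional to $(1,\epsilon,\epsilon^2,\dots)$ recover a ranking as $\epsilon\to0$, and conjecture that $\inf_uL_T(u)=\min_\sigma L_T(\sigma)$. This equality follows from their observation and the classical Gumbel representation, which makes $L_T(u)$ an average of rank losses. It does not address local minima. Indeed, every perturbed loss has the same infimum, yet most noise laws have traps. (Zhang, 2025) takes online gradient steps in the scores, but does not study the local minima of the cumulative loss.

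When all experts are always awake, $L_T(u)$ is linear on the simplex, and gradient descent on the log-weights reaches the optimum (Mei et al., 2020; Agarwal et al., 2021). The NP-hardness result shows that the sleeping case is of a different kind.

### 2.3 Results for Random Rankings and Gradient Descent

Perturbed scores are used in online learning (Kalai and Vempala, 2005) and to make ranking objectives differentiable (Taylor et al., 2008; Berthet et al., 2020; Oosterhuis, 2021). Log-gamma noise gives the ranking models of (Stern, 1990). For log-concave noise, the probability of a single ranking is log-concave in $\theta$ (Azari Soufiani et al., 2012). Theorem 2 shows that log-concavity does not prevent traps in an expected loss.

The differential equation that we use for Gumbel noise is known in population genetics. In the neutral Wright–Fisher diffusion, the reversed order of extinctions has the law of $\sigma_\theta$, so its probabilities solve the stationary backward equation. See (Baxter et al., 2007), who attribute the formula to Littler. Gaussian and log-gamma laws are also known as the location families that are one-parameter exponential families (Ferguson, 1962), and Lemma 2 below solves a related functional equation. To our knowledge, neither the consequences for optimization nor the characterization by traps has been noted before.

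(Lee et al., 2016) show that gradient descent almost never converges to a strict saddle. We adapt this idea to iterates that diverge and saddles that lie at infinity.

We use Hopf's maximum principle in the following form (Gilbarg and Trudinger, 2001, Theorem 3.5). Suppose that a $C^2$ function satisfies $\sum a_{ij}\partial_i\partial_j\Phi+\sum b_i\partial_i\Phi=0$, with continuous coefficients and $(a_{ij})$ positive definite. Then $\Phi$ is constant near each of its local minima.

## 3 Relaxations Without Traps

In this section, we treat the distributional loss by direct calculation, and then all exceptional noise.

### 3.1 On the Distributional Loss

**Claim 1** *On the positive orthant, $\sum_iu_i\,\partial^2L_T/\partial u_i^2=0$. Consequently, $L_T$ has a local minimum in the open simplex only if it is constant, and it is convex there only if it is affine.*

**Proof** Let $\ell=\sum_{i\in E}u_il_i/u(E)$ be the loss of one round. For $i\in E$ we have $\partial_i^2\ell=-2(l_i-\ell)/u(E)^2$, and $\sum_{i\in E}u_i(l_i-\ell)=0$. Summing over rounds gives the equation.

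Since $L_T$ is homogeneous of degree zero, a local minimum in the simplex is one in the orthant. By Hopf's principle $L_T$ is constant nearby, and being rational it is constant everywhere.

Homogeneity also gives $u^\top Hu=0$ for the Hessian $H$ at $u$. Hence, on the simplex, $\sum_iu_i(e_i-u)^\top H(e_i-u)=0$. If $L_T$ is convex, every term is zero. The vectors $e_i-u$ span the tangent space, so the Hessian form vanishes on it. ■

**Corollary 1** *If $u$ is a local minimum of $L_T$ with support $B$, then $L_T(u)=L_T(\sigma)$ for every ranking $\sigma$ that lists $B$ first. The infimum of $L_T(u)$ is attained if and only if there is a set $B$ meeting every $E_t$ such that all rankings listing $B$ first are optimal.*

**Proof** Apply Claim 1 to the instance on $B$ with awake sets $E_t\cap B$. Its distributional loss is constant, and geometrically decreasing weights recover every ordering of $B$. This proves the first statement and, since the two benchmarks agree, the necessity in the second. Conversely, the loss of any $u$ with support $B$ is an average over rankings that list $B$ first. ■

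The two examples of Bergam and Özcan are therefore typical. Convexity fails whenever the loss is not affine, and a mixture can be optimal only through exact ties.

### 3.2 Exceptional Noise

**Theorem 1** *If $f$ is exceptional, no instance has a trap. For Gaussian and log-gamma noise more is true: for every real function $\varphi$ on rankings, $\mathbb E\varphi(\sigma_\theta)$ is either constant or has no local minimum.*

**Proof** We start with the stronger statement. An affine change of the noise rescales $\theta$ and possibly reverses the ranking, so we may assume that $f$ is standard. Then

$$a(s)f'(x-s)-b(s)f(x-s)=v(x)f(x-s)$$

for all $x$ and $s$, with the following coefficients.

| Noise | $f(x)$, up to a constant | $a(s)$ | $b(s)$ | $v(x)$ |
|---|---|---|---|---|
| Gaussian | $e^{-x^2/2}$ | $1$ | $s$ | $-x$ |
| Log-gamma | $e^{-\alpha x-e^{-x}}$ | $e^{-s}$ | $-\alpha e^{-s}$ | $e^{-x}$ |

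Table 1: In both cases $v$ does not depend on the score $s$.

Put $p_\theta(x)=\prod_if(x_i-\theta_i)$ and $\mathcal A=\sum_i\big(a(\theta_i)\partial_{\theta_i}^2+b(\theta_i)\partial_{\theta_i}\big)$. Differentiating the identity in $x$ gives

$$\mathcal Ap_\theta=\operatorname{div}_xX,\qquad X(x)=p_\theta(x)\,\big(v(x_1),\dots,v(x_N)\big).$$

The probability of a ranking is the integral of $p_\theta$ over a cone whose faces lie in hyperplanes $x_i=x_j$. The field $X$ is tangent to all these hyperplanes. Both $X$ and its divergence are integrable, and the derivatives of $p_\theta$ have integrable bounds locally uniformly in $\theta$. The divergence theorem therefore gives $\mathcal A\,\mathbb P(\sigma_\theta=\sigma)=0$, and so $\mathcal A\,\mathbb E\varphi(\sigma_\theta)=0$.

By Hopf's principle, $\mathbb E\varphi(\sigma_\theta)$ is constant near a local minimum. It is real analytic, being an analytic factor times a Laplace transform evaluated at $\theta$ or at $(e^{\theta_i})_i$. Hence it is constant everywhere.

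Now let the noise be standard exponential, and let $\theta^*$ be a local minimum of $L$. Take an expert $i$ of least score and lower that score by $s\ge0$. With probability $e^{-s}$ we have $\xi_i>s$, and by memorylessness the ranking then has its original law. Otherwise $i$ is almost surely last. Thus

$$L(\theta^*-se_i)=e^{-s}L(\theta^*)+(1-e^{-s})C$$

for a constant $C$. Since $\nabla L(\theta^*)=0$, we get $C=L(\theta^*)$, so $\theta^*$ is not a trap. For reflected exponential noise, raise a largest score instead. ■

## 4 Traps for Every Other Noise

In this section, we prove the converse.

**Theorem 2** *If $f$ is not exceptional, some instance has a trap $\theta^*$ with*

$$L(\theta^*)\ge\min_\sigma L_T(\sigma)+T/9.$$

*For all losses close to those of this instance, all starting points close to $\theta^*$, and all small enough step sizes, gradient descent does not converge to a ranking.*

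The trap has two large groups of experts, with scores $0$ and $h$. We show that only one relation between $f$ and its translate can obstruct the construction, and that this relation forces $f$ to be exceptional.

### 4.1 The Obstruction

For $h>0$ write $\tilde f(x)=f(x-h)$ and $\tilde F(x)=F(x-h)$. Call $h$ *admissible* if $f$ and $\tilde f$ have no common jump and $\int f\tilde f>0$. All small $h$ outside a countable set are admissible. Define finite signed measures

$$m_0=\tilde f\,df,\qquad m_1=f\,d\tilde f,\qquad m_2=f\tilde f\,dx.$$

**Definition 4** *An admissible $h$ is **obstructed** if there are $a_0,a_1\ge0$, not both zero, and $a_2\in\mathbb R$ such that*

$$a_0m_0-a_1m_1=a_2m_2.\tag{2}$$

**Lemma 2** *If every admissible $h$ is obstructed, then $f$ is exceptional.*

**Proof** Fix coefficients in (2) for each admissible $h$. Below, $h$ is always admissible. Let $O$ be the open set on which both one-sided limits of $f$ are positive. Outside $O$, the density vanishes except at countably many points.

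*Jumps.* Suppose that $f$ jumps at $p$. The atoms of (2) at $p$ and $p+h$ give $a_0f(p-h)=0$ and $a_1f(p+h)=0$. So, for all small $h$,

$$f(p-)>0\ \Rightarrow\ a_0=0,\qquad f(p+)>0\ \Rightarrow\ a_1=0.\tag{3}$$

The two premises cannot both occur, even at different jumps. In particular, $f$ is continuous on $O$.

*One component.* On a component $I$ of $O$, let $D=(\log f)''$ in the sense of distributions, and let $D_h$ be its translate by $h$. The chain rule for continuous functions of bounded variation gives $d\log f=df/f$. Dividing (2) by $f\tilde f$ and differentiating, we obtain

$$a_0D=a_1D_h\quad\text{on }I\cap(I+h).$$

Suppose that $D\neq0$, and choose a test function $\chi$ with $\langle D,\chi\rangle\ne0$. The function $\kappa(h)=\langle D_h,\chi\rangle/\langle D,\chi\rangle$ is smooth near zero, and $\kappa(0)=1$. For small $h$ it follows that $a_0$ and $a_1$ are both positive and $D_h=\kappa(h)D$. Subtracting $D$, dividing by $h$ and letting $h\to0$ gives $-D'=\kappa'(0)D$. Thus in every case

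$$(\log f)''=ce^{\lambda x}\quad\text{on }I$$

for some constants $c$ and $\lambda$.

*The support.* This formula shows that $f$ has a positive limit from inside $I$ at any finite endpoint. The endpoint is not in $O$, so it is a jump. By (3), $O$ cannot have both a component with a finite left endpoint and a component with a finite right endpoint. Hence $O$ is a half-line or $\mathbb R$.

If $O$ is a half-line, one of $a_0,a_1$ vanishes for small $h$. This forces $D=0$, so $f$ is exponential. If $O=\mathbb R$, integrability forces $c<0$. Then $\lambda=0$ gives a Gaussian. Otherwise $\log f=c\lambda^{-2}e^{\lambda x}+\alpha\lambda x+\text{const}$, where integrability forces $\alpha>0$, and $f$ is log-gamma. ■

### 4.2 Construction of the Trap

Fix an admissible $h$ that is not obstructed. For a polynomial $R(s_1,s_2)$, put $\rho=R(F,\tilde F)$ and define four linear functionals of $R$:

$$J_0=-\!\int\!\rho\,dm_0,\quad J_1=\!\int\!\rho\,dm_1,\quad J_2=\!\int\!\rho\,dm_2,\quad J_3=\!\int\! f\tilde f^2\,\partial_2R(F,\tilde F)\,dx.$$

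In our instance, $J_2$ will determine the gradient and the other three will determine the curvature.

**Lemma 3** *Some polynomial $R$ has $J_2=0$ and $J_0,J_1,J_3>0$.*

**Proof** Suppose not. Then the image of $\ker J_2$ under $(J_0,J_1,J_3)$ is a subspace that misses the open positive orthant. By separation, there are $a_0,a_1,a_3\ge0$, not all zero, and $a_2\in\mathbb R$ with

$$a_0J_0+a_1J_1+a_2J_2+a_3J_3=0.\tag{4}$$

Polynomials are dense in $C^1([0,1]^2)$, so (4) holds on that space.

We first show that $a_3=0$. Let $w=F+\tilde F$. There is a nondecreasing 1-Lipschitz function $\psi$ on $\mathbb R$ with $\psi(w)=F$. Let $\psi_\epsilon$ be its mollification, and take $R_\epsilon(s_1,s_2)=\psi_\epsilon(s_1+s_2)-s_1$. Then $\rho\to0$ uniformly as $\epsilon\to0$, so $J_0,J_1,J_2\to0$.

The derivatives $\psi_\epsilon'$ are bounded and converge to $\psi'$ almost everywhere. The map $w$ sends $(f+\tilde f)\,dx$ to Lebesgue measure on $[0,2]$. Hence, almost everywhere on $\{f+\tilde f>0\}$, the chain rule gives $\psi_\epsilon'(w)\to\psi'(w)=f/(f+\tilde f)$. Therefore

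$$J_3(R_\epsilon)\to\int_{\{f+\tilde f>0\}}\frac{f^2\tilde f^2}{f+\tilde f}\,dx>0,$$

and (4) forces $a_3=0$.

Now let $\nu=a_0m_0-a_1m_1-a_2m_2$. Applying (4) to functions of $s_1+s_2$ shows that the image of $\nu$ under $w$ is zero. Every nondegenerate interval on which $w$ is constant is $|\nu|$-null. Indeed, both densities vanish in its interior, and if one jumps at an endpoint, the other is continuous and hence zero there. It follows that

$$\nu\big((-\infty,x]\big)=\nu\big(\{w\le w(x)\}\big)=0\quad\text{for all }x.$$

So $\nu=0$ and $h$ is obstructed, a contradiction. ■

**Proof of Theorem 2** By Lemma 2, an unobstructed admissible $h$ exists. Write the polynomial of Lemma 3 as $R=\sum_{a,b=1}^dc_{ab}s_1^{a-1}s_2^{b-1}$.

*The instance.* Take disjoint groups $G$ and $\tilde G$ of $n\ge\max(d,6)$ experts each. Let $\theta^*$ equal $0$ on $G$ and $h$ on $\tilde G$. Let $\Lambda_{ab}(\theta)$ be the probability that the winner of $A\cup B$ lies in $A$, where $A\subset G$ and $B\subset\tilde G$ are uniformly random of sizes $a$ and $b$. Define

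$$\Lambda=n\sum_{a,b=1}^d\frac{c_{ab}}{ab}\Lambda_{ab}.$$

Up to a positive factor and an additive constant, this is the perturbed loss of an instance. To see this, use one round for each pair $(A,B)$. If the corresponding probability has coefficient $\gamma$ in $\Lambda$, give loss $\frac12+\epsilon\gamma$ to $A$ and $\frac12$ to $B$, with a common small $\epsilon>0$.

*The gradient.* In (1), only pairs from different groups contribute. For $i\in G$ and $j\in\tilde G$ we get

$$\partial_i\Lambda=\sum_{a,b}c_{ab}\,\mathbb E\,q_{ij}^{A\cup B},\qquad\partial_j\Lambda=-\sum_{a,b}c_{ab}\,\mathbb E\,q_{ij}^{A\cup B}.$$

In each expectation the other index is uniform in its group, and then $A\ni i$ and $B\ni j$ are uniform of sizes $a$ and $b$. At $\theta^*$ these derivatives are $\pm J_2=0$.

*The Hessian.* Since $h$ is admissible, Lemma 1 shows that $\nabla\Lambda$ is differentiable at $\theta^*$. Let $H$ be the Hessian there. For distinct $i,i'\in G$ and distinct $j,j'\in\tilde G$, the same lemma gives

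$$H_{ii}=J_0,\qquad H_{ii'}=O(1/n),\qquad H_{jj}=J_1,\qquad H_{jj'}=\frac{J_3}{n-1}.$$

Here we used that $i'\in A$ with probability $(a-1)/(n-1)$ and $j'\in B$ with probability $(b-1)/(n-1)$.

By symmetry within the groups, $H$ preserves three orthogonal subspaces:

- On the sum-zero vectors supported on $G$, it acts as $J_0+O(1/n)$.
- On the sum-zero vectors supported on $\tilde G$, it acts as $J_1+O(1/n)$.
- On the span of $\mathbf 1$ and $\mathbf 1_{\tilde G}$, we have $H\mathbf 1=0$ and $\mathbf 1_{\tilde G}^\top H\mathbf 1_{\tilde G}=n(J_1+J_3)>0$.

For large $n$, therefore, $H$ is positive definite on $\mathbf 1^\perp$, and $\theta^*$ is a trap. Let $T_0$ be the number of rounds so far.

*The gap.* Pick six experts $1,1',2,2',3,3'$ in $G$. Form a block of eight rounds, one for each way of waking one expert from each of the three pairs. If an even number of primed experts is awake, the expert from $\{1,1'\}$ has loss one and the other two have loss zero. If the number is odd, exchange these values. The perturbed loss of the block is

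$$4+\int(f_1-f_{1'})(F_2-F_{2'})(F_3-F_{3'})\,dx.$$

Each partial derivative is a sum of integrals containing a bounded density, a difference of densities, and a difference of distribution functions. The two differences are $O(|\theta-\theta^*|)$ in $L^1$ and $L^\infty$ respectively. So the block has value $4$, zero gradient and zero Hessian at $\theta^*$.

The ranking $2',3',1',2,3,1$ pays $3$ on the six rounds containing $2'$ or $3'$, and nothing on the other two. Append $10T_0$ copies of the block, so that $T=81T_0$. The gradient and Hessian at $\theta^*$ are unchanged, and

$$L(\theta^*)-\min_\sigma L_T(\sigma)\ge40T_0-(30T_0+T_0)=T/9.$$

*Stability.* Let $y$ be the projection of $\theta-\theta^*$ onto $\mathbf 1^\perp$. For some $c,r>0$, we have $\langle\nabla L(\theta),y\rangle\ge c|y|^2$ and $|\nabla L(\theta)|\le\beta|y|$ whenever $|y|\le r$. If $\eta\le c/\beta^2$, a step multiplies $|y|$ by at most $1-\eta c/2$. A small enough change of the losses changes the gradient by at most $cr/2$, so the region $|y|\le r$ remains invariant.

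The instance contains a round $\{i,j\}$ with $i\in G$ and $j\in\tilde G$. Since $\int f\tilde f>0$, each of the two wins it with positive probability at $\theta^*$. For small $r$, both probabilities stay bounded away from zero throughout the region. Hence the iterates do not converge to a ranking. ■

## 5 Gradient Descent for Sleeping Experts

The absence of traps does not by itself imply convergence to a ranking. The scores might separate into tiers that drift apart while the experts within a tier remain mixed. In this section, we rule this out for generic losses and show that it can happen for special ones.

### 5.1 Generic Losses

**Theorem 3** *Let $f$ be exceptional, and fix any awake sets. For Lebesgue-almost all losses, every $0<\eta<1/\beta$, and almost every starting point, gradient descent converges to a ranking.*

A *selection* $S$ is a choice of nonempty subsets $S_t\subset E_t$. Let $L_S$ be the perturbed loss with awake sets $S_t$, and define

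$$V_S=\operatorname{span}\{e_i-e_j:\ i,j\in S_t\text{ for some }t\},$$

$$\Omega_{S,M}=\{\theta:\ \theta_i-\theta_j>M\text{ for all }t,\ i\in S_t,\ j\in E_t\setminus S_t\}.$$

By (1), $L_S(\theta)$ depends only on the orthogonal projection $P_S\theta$ onto $V_S$.

**Lemma 4** *On $\Omega_{S,M}$, the supremum norm and the Lipschitz constant of $\nabla L-\nabla L_S$ tend to zero as $M\to\infty$.*

**Proof** The region is open and convex. By (1) and Lemma 1, it suffices to bound $q_{ij}^{E_t}-q_{ij}^{S_t}$ and its partial derivatives almost everywhere on it.

Let $\delta$ bound $F(-M/2)$, $1-F(M/2)$ and the variation of $f$ outside $(-M/2,M/2)$. It also bounds $f$ there, and we can take $\delta\to0$. Choose $x_0$ more than $M/2$ below all scores in $S_t$ and more than $M/2$ above all scores in $E_t\setminus S_t$.

Up to sign, each integral in question has one factor $F_k$, $f_k$ or $df_k$ for each expert in its set, and at least two factors are not distribution functions. On $x\le x_0$, any factor from $S_t$ makes the integral $O(\delta)$. On $x>x_0$, for each $k\in E_t\setminus S_t$, replace $F_k$ by one and replace $f_k$ or $df_k$ by zero. This costs $O(\delta)$ and turns the integral for $E_t$ into the corresponding one for $S_t$. ■

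**Lemma 5** *Let $f$ be exceptional. For almost all losses and every selection $S$, the function $L_S$ is $C^2$ near each of its critical points, and its Hessian there is invertible on $V_S$.*

**Proof** There are finitely many selections, so fix one with $V_S\ne0$. Fix also real losses $l$. For exceptional noise, $q^E_{ij}>0$ for all distinct $i,j\in E$. Hence $Q=\sum_tQ^{S_t}$ is positive definite on $V_S$, and we can define

$$Z:V_S\to V_S,\qquad Z(y)=-Q(y)^{-1}\nabla L_S(y).$$

If a vector $z\in V_S$ is added to every loss vector, the gradient becomes $Q(y)(z-Z(y))$. The critical points are then the solutions of $Z(y)=z$.

The map $Z$ is locally Lipschitz. Since $f$ has at most one jump, $Q$ and $Z$ are $C^1$ outside the hyperplanes $y_i=y_j$ with distinct $i,j$ in a common $S_t$. These hyperplanes are null in $V_S$, and so are their images. By Sard's theorem for $C^1$ maps between spaces of equal dimension, almost every $z$ avoids those images and is a regular value. At each solution, the Hessian $-Q(y)\,DZ(y)$ is then invertible.

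The set of bad losses is measurable, being the projection of a countable union of compact sets of pairs $(l,y)$. We have shown that it meets each translate of a fixed subspace in a null set. Fubini's theorem completes the proof. ■

**Proof of Theorem 3** Fix losses as in Lemma 5. For each $S$, the critical points of $L_S$ in $V_S$ are isolated, and hence countable.

*The iterates have a limit.* Let $\pi^k$ list the vectors $(e^{\theta^k_i}/\sum_{j\in E_t}e^{\theta^k_j})_{i\in E_t}$ over all $t$. We use these only as bounded coordinates, whatever the noise. Consider a convergent subsequence, and let $S_t$ be the supports of its limit. Along it, $P_S\theta^k$ tends to some $y^*$, and $\theta^k$ eventually lies in each $\Omega_{S,M}$. Lemma 4 and $\nabla L(\theta^k)\to0$ give $\nabla L_S(y^*)=0$.

The pair $(S,y^*)$ determines the limit, so $(\pi^k)$ has countably many limit points. It is bounded and its increments tend to zero, so its limit points form a connected set. Hence the whole sequence converges.

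If $V_S=0$, every $S_t$ is a single expert whose lead over the rest of $E_t$ tends to infinity. The iterates then converge to the ranking that sorts $\theta^k$ for any large $k$. It remains to show that each of the countably many pairs $(S,y^*)$ with $V_S\neq0$ attracts only a null set.

*There is an unstable direction.* Let $H$ be the Hessian of $L_S$ at $y^*$. The function $L_S$ splits into a sum over the connected components of the hypergraph $(S_t)$. If $H$ were positive definite on $V_S$, a component with at least two experts would give an instance with a trap, contrary to Theorem 1. Since $H$ is invertible on $V_S$, it has a negative eigenvalue.

Let $U\subset V_S$ be the sum of the negative eigenspaces, with eigenvalues at most $-\mu<0$, and let $W=U^\perp$. By Lemma 4, we can choose $r$ and $M$ so that $\nabla L(\theta)-H\theta$ is $(\mu/8)$-Lipschitz on

$$\Omega=\Omega_{S,M}\cap\{|P_S\theta-y^*|<r\}.$$

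*Few trajectories stay in $\Omega$.* Consider two trajectories that remain in $\Omega$ forever. Let $d$ and $d'$ be their differences at consecutive times, so that $|d'-(I-\eta H)d|\le\eta\mu|d|/8$. The matrix $I-\eta H$ has norm at most one on $W$. If $|d_W|\le|d_U|$, it follows that

$$|d'_U|\ge(1+\tfrac34\eta\mu)|d_U|,\qquad|d'_W|\le(1+\tfrac14\eta\mu)|d_U|.$$

The condition $|d_W|\le|d_U|$ therefore persists, and $|d_U|$ grows geometrically. But $|d_U|\le2r$, so the initial difference cannot be a nonzero vector of $U$. Thus the Borel set of points whose trajectory stays in $\Omega$ meets each translate of $U$ at most once, and is null.

Every trajectory with limit $(S,y^*)$ eventually enters this null set. Since $\eta\beta<1$, the update map has a Lipschitz inverse, so all iterated preimages of that set are null as well. ■

Theorems 1, 2 and 3 combine into a single characterization.

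**Corollary 2** *For a density $f$ of bounded variation, the following are equivalent:*

1. *$f$ is exceptional.*
2. *No instance has a trap.*
3. *For all awake sets, almost all losses, every $0<\eta<1/\beta$, and almost every starting point, gradient descent converges to a ranking.*

### 5.2 Limits for the Distributional Loss

We now return to Gumbel noise, so that $u_i=e^{\theta_i}$.

**Claim 2** *Let $0<\eta<1/\beta$. Suppose that every pair of experts is the awake set of some round, and that every swap of neighbors in $\sigma$ changes its rank loss. If all these swaps increase the loss, gradient descent converges to $\sigma$ from a nonempty open set. Otherwise it converges to $\sigma$ from no starting point.*

**Proof** Number the experts in the order of $\sigma$ and put $x_r=u_{r+1}/u_r$. Convergence to $\sigma$ means that $x\to0$. The loss is a rational function of $x$ that is regular at zero, with

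$$L=L_T(\sigma)+\sum_{r<N}c_rx_r+O(|x|^2),$$

where $c_r$ is the cost of swapping $r$ and $r+1$. Let $w_r=x_r\,\partial L/\partial x_r=x_r(c_r+O(|x|))$ and $w_0=w_N=0$. One step changes $\theta_1+\dots+\theta_r$ by $\eta w_r$, and changes $\log x_r$ by $-\eta(2w_r-w_{r-1}-w_{r+1})$.

The sum of all scores is conserved, so $x\to0$ forces $\theta_1+\dots+\theta_r\to\infty$ for each $r<N$. This is impossible if $c_r<0$, because $w_r$ is then eventually negative.

Now suppose that every $c_r$ is positive. Put $\kappa_r=r(N-r)$, so that $2\kappa_r-\kappa_{r-1}-\kappa_{r+1}=2$. For small $\delta$, consider the region where $c_rx_r<\delta\kappa_r$ for all $r$. If $c_rx_r\ge(1-N^{-2})\delta\kappa_r$, then

$$2w_r-w_{r-1}-w_{r+1}\ge\tfrac32\delta-O(\delta^2)>0,$$

and $x_r$ decreases. Otherwise $x_r$ is multiplied by $1+O(\delta)$, which keeps it within its bound. The region is therefore invariant. Inside it, $\nabla L\to0$ implies $w\to0$, and hence $x\to0$. ■

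**Claim 3** *There is an instance with four experts and binary losses on which, for every step size, gradient descent converges from a nonempty open set to the weights $(\frac13,\frac13,\frac13,0)$. The limiting loss is not the loss of any ranking.*

**Proof** We extend the three-round non-convexity example of Bergam and Özcan.

| | Expert 1 | Expert 2 | Expert 3 | Expert 4 |
|---|---|---|---|---|
| Round 1 | asleep | 0 | 1 | asleep |
| Round 2 | 0 | 1 | asleep | asleep |
| Round 3 | 1 | asleep | 0 | asleep |
| Round 4 | 0 | asleep | asleep | 1 |
| Round 5 | asleep | 0 | asleep | 1 |
| Round 6 | asleep | asleep | 0 | 1 |
| Rounds 7–14 | 1 | 1 | 1 | 0 |

Table 2: A vanishing fourth expert holds the other three at a degenerate saddle.

Let $\bar\theta$ be the mean of the first three scores. Put $y=(\theta_i-\bar\theta)_{i\le3}$ and $\epsilon=e^{\theta_4-\bar\theta}$. Then $L=C(y)+8+\epsilon K(y,\epsilon)$, where $C$ is the loss of the first three rounds and

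$$K(y,\epsilon)=\sum_{i\le3}\frac1{\epsilon+e^{y_i}}-\frac8{\epsilon+\sum_{i\le3}e^{y_i}}.$$

The logistic function is $\frac12+\frac x4+O(x^3)$, and the linear terms cancel around the cycle. So $C(0)=\frac32$ and $\nabla C=O(|y|^2)$.

On the plane $\sum_iy_i=0$, expansion gives $K(y,0)=\frac13+\frac{17}{18}|y|^2+O(|y|^3)$. By symmetry, the gradient of $K$ within this plane vanishes at $y=0$ for every $\epsilon$.

A step changes $y$ by $-\eta\nabla_yL$ and changes $\log\epsilon$ by $-\frac43\eta\epsilon\,\partial_\epsilon L$. In the region $|y|<\delta\epsilon$, $\epsilon<\delta$, this reads

$$y'=\big(1-\tfrac{17}9\eta\epsilon\big)y+O(\eta\delta\epsilon|y|),\qquad\epsilon'=\epsilon\exp\!\big(-\eta\epsilon(\tfrac49+O(\delta))\big).$$

For small $\delta$ we get $|y'|\le(1-\eta\epsilon)|y|$ and $(1-\eta\epsilon)\epsilon\le\epsilon'\le\epsilon e^{-\eta\epsilon/3}$. So the region is invariant, $\epsilon\to0$ and $y\to0$. The loss tends to $19/2$, whereas every rank loss is an integer. ■

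## 6 Conclusion

The distributional loss is non-convex, but each of its local minima is tied with rankings, and gradient descent generically ends at a ranking. Among relaxations by independent noise of bounded variation, only the Gaussian, log-gamma and exponential families avoid traps. These results concern where gradient descent ends. They give no rate, and by Claim 2 the limit may be only locally optimal.

Two questions remain. First, the size of the awake sets in Theorem 2 depends on the noise. Does a universal size suffice, perhaps three? Size two does not. For standard Cauchy noise, every pairwise winning probability is annihilated by the elliptic operator $2\sum_i\partial_i^2+\sum_{i,j}\theta_i\theta_j\partial_i\partial_j+2\sum_i\theta_i\partial_i$, so instances made of pairs have no traps. Second, does the classification extend to noise with an unbounded density, or with no density at all?

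## References

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

Hossein Azari Soufiani, David C. Parkes, and Lirong Xia. Random utility theory for social choice. In *Advances in Neural Information Processing Systems*, 2012.

G. J. Baxter, R. A. Blythe, and A. J. McKane. Exact solution of the multi-allelic diffusion model. *Mathematical Biosciences*, 209:124–170, 2007.

Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Department of Computer Science, Columbia University.

Quentin Berthet, Mathieu Blondel, Olivier Teboul, Marco Cuturi, Jean-Philippe Vert, and Francis Bach. Learning with differentiable perturbed optimizers. In *Advances in Neural Information Processing Systems*, 2020.

Thomas S. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001, 1962.

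Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, pages 334–343, 1997.

David Gilbarg and Neil S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

Jason D. Lee, Max Simchowitz, Michael I. Jordan, and Benjamin Recht. Gradient descent only converges to minimizers. In *Conference on Learning Theory*, 2016.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*, 2020.

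Harrie Oosterhuis. Computationally efficient optimization of Plackett-Luce ranking models for relevance and fairness. In *ACM SIGIR Conference*, 2021.

Hal Stern. Models for distributions on permutations. *Journal of the American Statistical Association*, 85:558–564, 1990.

Michael Taylor, John Guiver, Stephen Robertson, and Tom Minka. SoftRank: Optimizing non-smooth rank metrics. In *ACM Conference on Web Search and Data Mining*, 2008.

John I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144, 1977.

Tiantian Zhang. Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts. arXiv:2509.18138, 2025.
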